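# How few vertex solutions can a linear generalized Nash equilibrium problem have?

Claude

*Autonomous unpublished manuscript*

**Abstract** The solution set of a linear generalized Nash equilibrium problem with a bounded shared feasible set is a union of faces, and it can be described by its vertices. We ask how few such vertex solutions there can be. We assume that they are regular, that is, nondegenerate and in general position for every player. We also assume that the constraints are symmetric about the origin, or that no vertex is a solution for all cost vectors. The number of vertex solutions is then at least the tensor rank, in characteristic two, of the Laplace expansion of the determinant along the players' blocks. For two players with $n_1$ and $n_2$ variables the minimum is exactly $\binom{n_1+n_2}{n_1}$. For $n$ players with one variable each it lies between $2^{n-1}$ and $2^n-n$. Neither assumption can be omitted.

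**Keywords** Linear generalized Nash equilibrium problem · Entire solution set · Lower bound · Tensor rank

## 1 Introduction

In a generalized Nash equilibrium problem the feasible set of each player depends on the decisions of the others, see Facchinei and Kanzow (2010) for a survey. If the constraints are shared, solutions are usually not isolated (Dorsch et al. 2013). Many methods find one solution, often a normalized one in the sense of Rosen (1965). Methods aimed at the whole solution set are given in Nabetani et al. (2011), Dreves (2017) and Feinstein and Rudloff (2021).

We study linear generalized Nash equilibrium problems (LGNEPs) with $N\ge2$ players and shared constraints. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$ and solves
$$\min_{x^\nu}\ \langle c^\nu,x^\nu\rangle\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X:=\{x\in\mathbb R^n\mid Ax\le b\}.$$
Here $n=n_1+\dots+n_N$, $A\in\mathbb R^{m\times n}$, and $X$ is nonempty and bounded. Let $V$ be the set of vertices of $X$ that are solutions. The algorithm of Dreves (2017) returns the solution set as a union of convex hulls of subsets of $V$, and any description by convex hulls must list all of $V$. Dreves gives a worst case in which every vertex is a solution, and reports that usually much less work is needed.

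We ask about the best case: how small can $V$ be? In general it can be a single point. But suppose that the vertex solutions are regular, as defined in Sect. 2. Suppose also that the constraints have the form $-\beta\le Bx\le\beta$, or that no vertex is a solution for all cost vectors. We prove that then, whatever the costs are:

- two players have at least $\binom n{n_1}$ vertex solutions, and this is sharp;
- three players with $n-2$, $1$ and $1$ variables have at least $\binom n2+n-1$, and this is sharp;
- $n$ players with one variable each have at least $2^{n-1}$, and $2^n-n$ occurs;
- the number is exponential in $n$ if no player controls more than two thirds of the variables.

The reason is that the vertex solutions yield a formula for the $n\times n$ determinant in characteristic two, with one product for each of them.

We know of no earlier lower bound for this class beyond existence. The closest results are geometric. Bárány and Lovász (1982) proved that a centrally symmetric simple $n$-polytope has at least $2^n$ vertices, and Stanley (1987) refined this. Avvakumov and Karasev (2021) obtained $2^n$ simplices from a nonzero product of $n$ cohomology classes of degree one. Avvakumov and Karasev (2025) bounded the number of simplices of tori and related spaces by the real tensor rank of the determinant. These results count all vertices or simplices. We may count only those vertices at which all players are optimal at once, and the total number of vertices gives no lower bound for them.

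Several tools are borrowed. Lemma 5 is a parity statement of the kind proved by Fan (1952), written as a cup product, and its weights are those of Rosen (1965) and Nabetani et al. (2011). The forms $\omega_\nu$ below were suggested by the binomial face number bounds of Novik and Swartz (2009). The cancellation of poles is familiar from Brion (1988), and indeterminate vectors in characteristic two were used by Papadakis and Petrotou (2020).

We write $a_i=(a_i^1,\dots,a_i^N)$, $i=1,\dots,m$, for the rows of $A$, split by players, and we put $a_0:=c=(c^1,\dots,c^N)$. The set of active constraints at $x$ is $I(x)$, and $\sigma(x):=I(x)\cup\{0\}$. Further $s_\nu:=n_1+\dots+n_\nu$ and $s_0:=0$. Singletons are sometimes written without braces. The field $\mathbb F$ is the algebraic closure of $\mathbb F_2$.

Section 2 proves the lower bounds. Section 3 contains the examples that show sharpness and the need for the assumptions. Section 4 concludes.

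## 2 The lower bound and its proof

Linear programming duality gives the following test, compare Dreves (2017, Lemma 1).

**Lemma 1** *A point $x\in X$ is a solution if and only if $-c^\nu\in\operatorname{cone}\{a_i^\nu\mid i\in I(x)\}$ for all $\nu$.*

A vertex $v$ is *regular* if $|I(v)|=n$ and, for every $\nu$, any $n_\nu$ of the vectors $a_i^\nu$, $i\in I(v)$, are linearly independent. It is *locked* if $\operatorname{cone}\{a_i^\nu\mid i\in I(v)\}=\mathbb R^{n_\nu}$ for every $\nu$. This means that no player can move alone, or equivalently that $v$ is a solution for all cost vectors. Two vertices are *opposite* if the active rows of one are the negatives of the active rows of the other. Our assumptions are:

**(A1)** Every $v\in V$ is regular.

**(A2)** Every locked vertex has an opposite vertex.

*Remark 1* Assumption (A2) holds if there is no locked vertex. It also holds for constraints $-\beta\le Bx\le\beta$, where $-v$ is opposite to $v$. Assumption (A1) holds for all $c$ if $(A,b)$ is generic, and in the symmetric case if $B$ and $\beta>0$ are generic. Indeed, it suffices that $X$ has no degenerate vertex and that the maximal minors of each player's block of $A$, respectively $B$, are nonzero.

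Let $\Lambda^k$ be the $k$-th exterior power of $\mathbb F^n$, with standard basis $e_E$, $|E|=k$. No signs occur in characteristic two. Define
$$D:=\sum_{(E_1,\dots,E_N)}e_{E_1}\otimes\dots\otimes e_{E_N}\in\Lambda^{n_1}\otimes\dots\otimes\Lambda^{n_N},$$
where the sum runs over the ordered partitions of $\{1,\dots,n\}$ with $|E_\nu|=n_\nu$. This is the Laplace expansion of the determinant along the players' blocks. Its rank $R=R(n_1,\dots,n_N)$ is the least number of tensors $\omega_1\otimes\dots\otimes\omega_N$ over $\mathbb F$ with sum $D$.

We want to show $|V|\ge R$. The cones in Lemma 1 are closed, so a small perturbation of $c$ can only shrink $V$, and it preserves (A1) and (A2). Up to and including Proposition 1 we therefore assume (A1), (A2) and

**(A3)** No $c^\nu$ lies in the span of $n_\nu-1$ of the vectors $a_1^\nu,\dots,a_m^\nu$, and $c$ does not lie in the span of $n-1$ rows of $A$.

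Then for $v\in V$ any $n_\nu$ of the vectors $a_i^\nu$, $i\in\sigma(v)$, are independent.

For a finite family of real vectors let $\chi\in\mathbb F_2$ be $1$ if its convex hull contains the origin, and $0$ otherwise. For $T\subseteq\sigma(v)$ with $|T|=n_\nu+1$ put
$$z_\nu(T):=\chi(a_i^\nu\mid i\in T).$$

**Lemma 2** *If any $k$ of $g_1,\dots,g_{k+2}\in\mathbb R^k$ are independent, then $\sum_{j}\chi(g_i\mid i\ne j)=0$ in $\mathbb F_2$.*

*Proof* The linear dependencies of the $g_i$ form a plane, and a nonzero dependency has at most one zero entry. Let $P$ be the set of nonnegative dependencies with coordinate sum $1$. If $P$ is empty, all terms vanish. Otherwise $P$ is a compact convex subset of a line on which each coordinate vanishes at most once. Since at most one coordinate vanishes at any point, $P$ is a segment of positive length. Its two endpoints are its only points with a zero entry, so exactly two terms equal $1$. □

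Give the indices integer *labels* $\rho(i)$ as follows. Let $\rho(0)=0$. For $i,j\ge1$ let $\rho(i)\ge1$, with $\rho(i)=\rho(j)$ if and only if $a_i=\pm a_j$. For $v\in V$ the labels in $\sigma(v)$ are distinct.

For each label take a vector of $n$ new indeterminates, and write $u_i$ for the vector of the label $\rho(i)$. We compute in the field of rational functions over $\mathbb F_2$ in these indeterminates. Put $[G]:=\det(u_i\mid i\in G)$ for $|G|=n$. For $v\in V$ and $\sigma=\sigma(v)$ let
$$p_i:=[\sigma\setminus i]\,u_i\quad(i\in\sigma),\qquad p_J:=\bigwedge_{i\in J}p_i .$$
Cramer's rule gives $\sum_{i\in\sigma}p_i=0$. Choose $r\in\sigma$ and define
$$\omega_\nu(v):=\sum_{\substack{r\in T\subseteq\sigma\\ |T|=n_\nu+1}}z_\nu(T)\,p_{T\setminus r},\qquad
\tau(v):=\frac{\omega_1(v)\otimes\dots\otimes\omega_N(v)}{\prod_{i\in\sigma}[\sigma\setminus i]}.\tag{1}$$
The denominator equals $\det(p_i\mid i\in\sigma\setminus r)$ for every $r$.

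The form $\omega_\nu(v)$ does not depend on $r$ either. To see this, take $r'\ne r$, let $\sigma'=\sigma\setminus\{r,r'\}$, and insert $p_{r'}=p_r+\sum_{i\in\sigma'}p_i$ into (1). For $J\subseteq\sigma'$ with $|J|=n_\nu-1$, the coefficient of $p_{J\cup r}$ becomes $z_\nu(J\cup\{r,r'\})$. For $J\subseteq\sigma'$ with $|J|=n_\nu$, the coefficient of $p_J$ becomes
$$z_\nu(J\cup r)+\sum_{i\in J}z_\nu\big((J\setminus i)\cup\{r,r'\}\big)=z_\nu(J\cup r')$$
by Lemma 2. These are the coefficients obtained from $r'$.

We will prove that the tensors $\tau(v)$ sum to $D$. The smallest case shows how this happens.

*Example 1* Two players maximize scalars $x^1$ and $x^2$ subject to $\langle a_i,x\rangle\le2$, where
$$a_1=(1,-3),\quad a_2=(-3,1),\quad a_3=-a_1,\quad a_4=-a_2.$$
This is a symmetric version of Dreves (2017, Example 2). We have $V=\{(-1,-1),(1,1)\}$, and these two vertices are locked and opposite. Here $z_\nu(\{0,i\})=1$ if and only if $a_i^\nu>0$. With $r=0$, $u_3=u_1$ and $u_4=u_2$ we get
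$$\tau(-1,-1)+\tau(1,1)=\frac{u_1\otimes u_2+u_2\otimes u_1}{\det(u_1,u_2)}=e_1\otimes e_2+e_2\otimes e_1=D.$$
Each term has a pole, and the poles cancel.

The next lemma describes the cancellation in general. Call a pair $(v,G)$ with $v\in V$, $G\subset\sigma(v)$ and $|G|=n$ *critical* if $0\in\operatorname{conv}\{a_i^\nu\mid i\in G\}$ for all $\nu$.

**Lemma 3** *The critical pairs can be grouped in twos, $(v,G)$ and $(v',G')$, such that $G$ and $G'$ have the same labels and the vectors $a_i$, $i\in G'$, are either the vectors $a_i$, $i\in G$, or their negatives.*

*Proof* Let $(v,G)$ be critical and fix $\nu$. If $0\in\operatorname{conv}\{a_i^\nu\mid i\in G\setminus0\}$, then at least $n_\nu+1$ vectors have a positive coefficient. They span $\mathbb R^{n_\nu}$, so their cone is $\mathbb R^{n_\nu}$. Otherwise $a_0^\nu=c^\nu$ has a positive coefficient. In both cases $-c^\nu\in\operatorname{cone}\{a_i^\nu\mid i\in G\setminus0\}$.

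If $0\in G$, the $n-1$ constraints in $G\setminus0$ define an edge of $X$ at $v$. Its other endpoint $v'$ belongs to $V$ by Lemma 1. We group $(v,G)$ with $(v',G)$.

If $0\notin G$, then $G=I(v)$ and $v$ is locked. By (A2) there is an opposite vertex $v'$. It is unique because a vertex is determined by its active rows, and $v'\ne v$ because the active rows at $v$ are independent. It is locked as well, so $v'\in V$. We group $(v,I(v))$ with $(v',I(v'))$. □

For $v\in V$ list $\sigma(v)=\{i_0,\dots,i_n\}$ by increasing labels and put
$$T_\nu(v):=\{i_{s_{\nu-1}},\dots,i_{s_\nu}\}.$$
Consecutive sets $T_\nu(v)$ share exactly one index.

**Lemma 4** *Let $h_i=(h_i^1,\dots,h_i^N)$, $i\in\sigma(v)$, be vectors over a field such that, for each $\nu$, any $n_\nu$ of the $h_i^\nu$ are independent. Put $\hat h_i^\nu:=h_i^\nu$ for $i\in T_\nu(v)$ and $\hat h_i^\nu:=0$ otherwise.*

*(a) After multiplying each vector and each coordinate block by a suitable power of $t$, the vectors $(t^{\nu\rho(i)}h_i^\nu)_{\nu=1}^N$ become polynomials in $1/t$ with constant terms $\hat h_i$.*

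*(b) The $\hat h_i$ have, up to a factor, exactly one linear dependency. It has no zero entry, so any $n$ of the $\hat h_i$ are independent. Its restriction to $T_\nu(v)$ is a dependency of the vectors $h_i^\nu$, $i\in T_\nu(v)$.*

*Proof* (a) Write $\rho_k=\rho(i_k)$, and let $\nu(k)$ be the player with $s_{\nu(k)-1}<k\le s_{\nu(k)}$. Put $\varphi_0=0$ and $\varphi_k=\varphi_{k-1}-\nu(k)(\rho_k-\rho_{k-1})$. For fixed $\nu$ the sequence $\varphi_k+\nu\rho_k$ has increments $(\nu-\nu(k))(\rho_k-\rho_{k-1})$. So it attains its maximum $\psi_\nu$ exactly for $s_{\nu-1}\le k\le s_\nu$. Multiply the vector with index $i_k$ by $t^{\varphi_k}$ and block $\nu$ by $t^{-\psi_\nu}$.

(b) The $n_\nu+1$ vectors $h_i^\nu$, $i\in T_\nu(v)$, have one dependency up to a factor, and it has no zero entry. The dependencies of the $\hat h_i$ are the vectors that restrict to a multiple of it for every $\nu$. The shared indices determine all these multiples from the first one. □

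**Lemma 5** *In $\mathbb F_2$ we have $\sum_{v\in V}\prod_{\nu=1}^Nz_\nu(T_\nu(v))=1$.*

*Proof* For positive weights $w=(w_l^\nu)$, indexed by labels and players, put
$$g_i(w):=(w_{\rho(i)}^\nu a_i^\nu)_{\nu=1}^N,\qquad \Phi(w):=\sum_{v\in V}\chi(g_i(w)\mid i\in\sigma(v))\in\mathbb F_2 .$$

First let all weights be $1$. The term of $v$ is $1$ if and only if $v$ minimizes $\langle c,x\rangle$ on $X$. By (A3) there is exactly one minimizer. It belongs to $V$ by Lemma 1, and its $n$ multipliers are positive by (A3). Hence $\Phi=1$ at these weights and in a neighbourhood of them.

Next let $w_l^\nu=t^{\nu l}$ with $t$ large, and apply Lemma 4 to $h_i=a_i$. Positive scalings do not change $\chi$, and $\chi$ is locally constant at $n+1$ vectors of which any $n$ are independent. So the term of $v$ is $1$ if and only if the dependency of the $\hat h_i$ has constant sign. By Lemma 4(b) this means $z_\nu(T_\nu(v))=1$ for all $\nu$. Hence $\Phi$ equals the sum in the statement at these weights and in a neighbourhood of them.

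It remains to show $\Phi(w)=\Phi(w')$ for generic $(w,w')$. We pass from $w$ to $w'$ one label at a time. Thus assume that they differ only at the label $l$ and are otherwise generic.

Only vertices $v$ with an index $i\in\sigma(v)$ of label $l$ are affected. For such a vertex consider the $n+2$ vectors $g_j(w)$, $j\in\sigma(v)$, and $g_i(w')$. The determinant of any $n$ of them is a nonzero polynomial in the weights. Indeed, its Laplace terms are distinct monomials, and every term that does not assign both $g_i(w)$ and $g_i(w')$ to the same player has a nonzero coefficient. Such terms exist because $N\ge2$. So Lemma 2 applies, and the term of $v$ changes by
$$\sum_{\substack{i\in G\subset\sigma(v)\\|G|=n}}\chi\big(\{g_j(w)\mid j\in G\}\cup\{g_i(w')\}\big).$$
Projecting to the players' blocks shows that a summand vanishes unless $(v,G)$ is critical. Two critical pairs grouped by Lemma 3 give equal summands, since their vectors agree up to a common sign. Hence the total change is $0$. □

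**Proposition 1** *We have $\sum_{v\in V}\tau(v)=D$.*

*Proof* We first show that the sum has no poles. Each $[G]$ is an irreducible polynomial, and different label sets give different polynomials. So the denominator in (1) is a product of distinct irreducible polynomials. Fix one such polynomial $\pi$. Each $\pi\,\tau(v)$ can be reduced modulo $\pi$, with entries in the fraction field of $\mathbb F_2[u]/(\pi)$. The result is zero unless $\pi=[G]$ for some $G\subset\sigma(v)$.

In that case write $\sigma=\sigma(v)=G\cup\{j\}$. Modulo $\pi$ we have $p_j=0$, while $[\sigma\setminus i]\ne0$ for $i\in G$. Thus the vectors $u_i$, $i\in G$, have rank $n-1$, and $([\sigma\setminus i])_{i\in G}$ is a dependency among them. Fix one nonzero dependency $\mu$ for this label set. Then $[\sigma\setminus i]=\gamma\mu_i$ for $i\in G$, with some $\gamma\ne0$. Take for $r$ the index in $G$ with the smallest label. The factor $\gamma^n$ cancels, and the reduction of $\pi\,\tau(v)$ is
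$$\frac1{\prod_{i\in G}\mu_i}\ \bigotimes_{\nu=1}^N\ \sum_{\substack{r\in T\subseteq G\\|T|=n_\nu+1}}z_\nu(T)\bigwedge_{i\in T\setminus r}\mu_iu_i .$$
This vanishes unless $(v,G)$ is critical. It takes the same value for two pairs grouped by Lemma 3, because negating all vectors does not change $z_\nu$. So the reductions sum to zero.

Hence the entries of $\sum_v\tau(v)$ are polynomials. Numerator and denominator in (1) are both homogeneous of degree $n(n+1)$. The sum is therefore a constant tensor $D'$ with entries in $\mathbb F_2$.

Next we determine the shape of $D'$. Multiplying one $u_i$ by a nonzero scalar multiplies all $p_j$ by that scalar, which leaves $\tau(v)$ unchanged. Multiplying the $k$-th coordinate of all $u_i$ by an indeterminate $t$ multiplies the entry $(E_1,\dots,E_N)$ of $\tau(v)$ by $t^{d-1}$, where $d$ is the number of sets $E_\nu$ containing $k$. Since $D'$ is constant, only entries indexed by partitions can be nonzero. Permuting coordinates shows that these entries are all equal. Thus $D'=\kappa D$ with $\kappa\in\mathbb F_2$.

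Finally we compute $\kappa$ from the entry with $E_\nu=\{s_{\nu-1}+1,\dots,s_\nu\}$. Split $u_i$ into these blocks and substitute $t^{\nu\rho(i)}u_i^\nu$ for $u_i^\nu$. The sum remains $\kappa$. As just seen, the chosen entry of $\tau(v)$ is invariant under scaling vectors and coordinates. By Lemma 4 it is therefore a rational function of $1/t$ without a pole at $1/t=0$, and its value there is obtained from (1) with the vectors $\hat u_i$.

For these vectors $p_i^\nu=0$ whenever $i\notin T_\nu:=T_\nu(v)$. Form $\omega_\nu(v)$ with the first index $r_\nu$ of $T_\nu$. Only $T=T_\nu$ contributes to its $E_\nu$-entry, which is therefore
$$z_\nu(T_\nu)\,\det(p_i^\nu\mid i\in T_\nu\setminus r_\nu).$$
The denominator $\det(p_{i_1},\dots,p_{i_n})$ is block triangular and equals the product of these $N$ determinants. So the value is $\prod_\nu z_\nu(T_\nu)$, and Lemma 5 gives $\kappa=1$. □

We now estimate the rank. Part (a) below is the standard flattening bound. Part (b) for $n=3$ is due to Krishna and Makam (2021).

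**Proposition 2**

*(a) For every coalition $C\subseteq\{1,\dots,N\}$ we have $R\ge\binom n{n_C}$, where $n_C=\sum_{\nu\in C}n_\nu$.*

*(b) For $n\ge3$ we have $R(n-2,1,1)\ge\binom n2+n-1$.*

*(c) If $n_1=\dots=n_N=q$, then $R\ge\frac12\sum_{k=0}^N\binom n{kq}$.*

*Proof* Identify $\Lambda^n$ with $\mathbb F$. A shortest decomposition of $D$ gives nonzero linear forms $f_{\nu j}$ on $\Lambda^{n_\nu}$ with
$$y_1\wedge\dots\wedge y_N=\sum_{j=1}^R\prod_{\nu=1}^Nf_{\nu j}(y_\nu).\tag{2}$$

(a) View (2) as a bilinear form between the tensor product of the factors in $C$ and that of the other factors. The left side has rank $\binom n{n_C}$, and the right side has rank at most $R$.

(b) By (2), the span $W$ of the bilinear forms $f_{2j}(x)f_{3j}(x')$ contains all alternating forms on $\mathbb F^n$. These form a space of dimension $\binom n2$ and vanish for $x'=x$. Hence the quadratic forms $f_{2j}(x)f_{3j}(x)$ span a space of dimension at most $R-\binom n2$.

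Suppose this number is at most $n-2$. Since $\mathbb F$ is algebraically closed, the common zero set has dimension at least two. It is the union of the finitely many subspaces obtained by setting one factor to zero for each $j$. One of these subspaces has dimension at least two, and every form in $W$ vanishes on it. But some alternating form does not, a contradiction.

(c) Since $\mathbb F$ is infinite, there is $y\in\Lambda^q$ with $f_{\nu j}(y)\ne0$ for all $\nu$ and $j$. Rescale so that $f_{\nu j}(y)=1$, which introduces coefficients $\alpha_j$ in (2). For $0\le k\le N$ let $F_k\subseteq\mathbb F^R$ be the span of all vectors $\big(\prod_{\nu\le k}f_{\nu j}(y_\nu)\big)_{j=1}^R$, and let $F_{-1}=\{0\}$. Taking $y_k=y$ shows $F_{k-1}\subseteq F_k$.

Map $\xi\in\mathbb F^R$ linearly to the multilinear form $\sum_j\alpha_j\xi_j\prod_{\nu>k}f_{\nu j}(y_\nu)$. By (2), the generator of $F_k$ given by $y_1,\dots,y_k$ is sent to exterior multiplication by $y_1\wedge\dots\wedge y_k$. So the image of $F_k$ is isomorphic to $\Lambda^{kq}$, and the image of $F_{k-1}$ corresponds to $\Lambda^{(k-1)q}\wedge y$. Let $d_k$ be the dimension of the latter space, with $d_0=d_{N+1}=0$. Then
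$$\dim F_k-\dim F_{k-1}\ge\binom n{kq}-d_k\qquad(0\le k\le N).$$
In characteristic two $y\wedge y=0$, so $d_k+d_{k+1}\le\binom n{kq}$. Summation gives $2\sum_kd_k\le\sum_k\binom n{kq}$. Therefore $R\ge\dim F_N\ge\frac12\sum_k\binom n{kq}$. □

**Theorem 1** *Consider an LGNEP with $N\ge2$ players, shared constraints and a nonempty bounded feasible set. If (A1) and (A2) hold, then*
$$|V|\ge R(n_1,\dots,n_N).$$
*In particular, $|V|$ satisfies the bounds of Proposition 2.*

*Proof* As explained before, we may assume (A3). Specialize the indeterminates to elements of $\mathbb F$ for which the finitely many denominators in (1) are nonzero. Proposition 1 then writes $D$ as a sum of $|V|$ tensors of rank at most one. □

Some consequences and limits of the theorem:

- If no player controls more than $2n/3$ variables, some coalition has $n/3\le n_C\le2n/3$. Then $|V|\ge\binom n{\lceil n/3\rceil}$. For generic constraints $-\beta\le Bx\le\beta$ this holds for every cost vector, even with only $2n$ inequalities. Any method that lists the vertex solutions needs exponential time on every such instance.
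- Without any symmetry, a game that satisfies (A1) and has fewer than $R$ vertex solutions must have a vertex that is a solution for all cost vectors.
- Assumption (A1) requires that each constraint active at a vertex solution involves every player. Private constraints are allowed only if they are inactive there. The market models in Dreves (2017) are therefore outside the scope of the theorem.
- For one variable per player, $D$ is the determinant tensor. Houston et al. (2024, Corollary 13) proved that its rank is at most $2^n-n$ in characteristic two, and the preprint arXiv:2612.14642 obtains equality over $\mathbb F_2$. Our decomposition needs an extension field, so that lower bound does not apply to it.

## 3 Examples

The first family has few vertex solutions for all block sizes.

*Example 2* Let $E_\nu=\{s_{\nu-1}+1,\dots,s_\nu\}$. For $\eta\in\{\pm1\}^n$ put $\eta_0=1$ and
$$\Delta(\eta):=\{k\in\{1,\dots,n\}\mid\eta_k\ne\eta_{k-1}\}.$$
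The map $\Delta$ is a bijection onto the subsets of $\{1,\dots,n\}$. It turns componentwise products into symmetric differences. Choose $\varepsilon^\nu\in\{\pm1\}^n$ with $\Delta(\varepsilon^\nu)=E_\nu$. Let the $k$-th row of $B\in\mathbb R^{n\times n}$ have the blocks
$$B_k^\nu=\theta_k^\nu\,\varepsilon_k^\nu\,(1,k,\dots,k^{n_\nu-1}),$$
where $\theta_k^\nu=1$ for $k\in E_\nu$ and $\theta_k^\nu=\delta$ otherwise. For small $\delta>0$ the matrix $B$ is close to a block diagonal matrix with signed Vandermonde blocks, hence nonsingular. Take the constraints $-1\le(Bx)_k\le1$ and the costs $c^\nu=(1,0,\dots,0)$. All vertices are regular, and (A2) holds by symmetry.

Consider the vertex with $Bv=\eta$. Read the negative of a direction of player $\nu$ as the coefficient vector of a polynomial $f$ of degree less than $n_\nu$. The direction is feasible and improving if and only if
$$f(0)>0\qquad\text{and}\qquad\eta_k\varepsilon_k^\nu f(k)\ge0\quad(k=1,\dots,n).$$
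Such an $f$ exists if and only if the sequence $1,\eta_1\varepsilon_1^\nu,\dots,\eta_n\varepsilon_n^\nu$ has fewer than $n_\nu$ sign changes. If it has, place one root at each change. If not, there are $n_\nu+1$ nodes, starting at $0$, at which the prescribed signs alternate. The divided difference of $f$ at these nodes would be nonzero, which is impossible for this degree.

So player $\nu$ can improve exactly if $|\Delta(\eta)\,\triangle\,E_\nu|<n_\nu$. These Hamming balls are pairwise disjoint, since $|E_\nu\,\triangle\,E_{\nu'}|=n_\nu+n_{\nu'}$ for $\nu\ne\nu'$. Hence $|V|$ equals
$$L(n_1,\dots,n_N):=2^n-\sum_{\nu=1}^N\ \sum_{j=0}^{n_\nu-1}\binom nj .$$

For $N=2$ this game has no locked vertex. At a locked vertex the sequence $\eta_1\varepsilon_1^\nu,\dots,\eta_n\varepsilon_n^\nu$ would need at least $n_\nu$ sign changes for both players. But each of the $n-1$ positions is a change for exactly one player.

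**Theorem 2** *Let $M(n_1,\dots,n_N)$ be the least number of vertex solutions among the games of Theorem 1 that satisfy (A1) and (A2). Then $R\le M\le L$. In particular,*
$$M(n_1,n_2)=\binom n{n_1},\qquad M(n-2,1,1)=\binom n2+n-1,\qquad 2^{n-1}\le M(1,\dots,1)\le2^n-n .$$
*The same statements hold if only constraints $-\beta\le Bx\le\beta$ are admitted. The first equality also holds if only games without locked vertices are admitted.*

*Proof* Combine Theorem 1, Proposition 2 and Example 2. In the three cases $L$ equals $\binom n{n_1}$, $\binom n2+n-1$ and $2^n-n$, respectively. □

For instance, two players with ten variables each and generic symmetric constraints always have at least $184\,756$ vertex solutions, and this number is attained. The remaining examples show that both assumptions are needed.

*Example 3* Let $X=[-1,1]^n$ and let $c$ have no zero entry. The solution is unique. Here (A2) holds, but (A1) fails because every constraint is private.

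*Example 4* For $0<\delta<1/(n-1)$ maximize all coordinates subject to
$$x_k-\delta\sum_{j\ne k}x_j\le1\quad(k=1,\dots,n),\qquad-\sum_{j=1}^nx_j\le0 .$$
The feasible set is bounded. Only the $k$-th constraint can prevent an increase of $x_k$. So, however the variables are assigned to players, the first $n$ constraints are active at every solution, and the solution is unique. This remains true after a small generic perturbation of the constraints, which makes (A1) hold. When each player has one variable, the solution is visibly locked and has no opposite vertex. For other block sizes (A2) must fail by Theorem 1, since $R\ge\binom n{n_1}>1$.

## 4 Conclusions

For LGNEPs with shared constraints that satisfy (A1) and (A2), the number of vertex solutions is at least the rank of the Laplace tensor in characteristic two. This determines the minimum exactly for two players and for block sizes $(n-2,1,1)$, and within a factor of two when each player has one variable. If no player controls more than two thirds of the variables, every game in this class has exponentially many vertex solutions.

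We have not determined the minimum for all block sizes. For three players of equal size our bounds are about $2^{0.918n}$ and $2^n$. It remains open whether $M=L$ always holds. By Theorem 1, a counterexample would give a decomposition of the Laplace tensor with fewer than $L$ terms.

## References

Avvakumov S, Karasev R (2021) Topological lower bounds on the sizes of simplicial complexes and simplicial sets. arXiv:2110.03556

Avvakumov S, Karasev R (2025) Tensor rank of the determinant and periodic triangulations of $\mathbb R^n$. arXiv:2509.22333

Bárány I, Lovász L (1982) Borsuk's theorem and the number of facets of centrally symmetric polytopes. Acta Math Acad Sci Hungar 40:323–329

Brion M (1988) Points entiers dans les polyèdres convexes. Ann Sci Éc Norm Supér 21:653–663

Dorsch D, Jongen HTh, Shikhman V (2013) On structure and computation of generalized Nash equilibria. SIAM J Optim 23:452–474

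Dreves A (2017) Computing all solutions of linear generalized Nash equilibrium problems. Math Methods Oper Res 85:207–221

Facchinei F, Kanzow C (2010) Generalized Nash equilibrium problems. Ann Oper Res 175:177–211

Fan K (1952) A generalization of Tucker's combinatorial lemma with topological applications. Ann Math 56:431–437

Feinstein Z, Rudloff B (2021) Characterizing and computing the set of Nash equilibria via vector optimization. arXiv:2109.14932

Houston R, Goucher AP, Johnston N (2024) A new formula for the determinant and bounds on its tensor and Waring ranks. arXiv:2301.06586

Krishna S, Makam V (2021) On the tensor rank of the $3\times3$ permanent and determinant. Electron J Linear Algebra 37:425–433

Nabetani K, Tseng P, Fukushima M (2011) Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints. Comput Optim Appl 48:423–452

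Novik I, Swartz E (2009) Socles of Buchsbaum modules, complexes and posets. Adv Math 222:2059–2084

Papadakis SA, Petrotou V (2020) The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815

Rosen JB (1965) Existence and uniqueness of equilibrium points for concave N-person games. Econometrica 33:520–534

Stanley RP (1987) On the number of faces of centrally-symmetric simplicial polytopes. Graphs Combin 3:55–66

The tensor rank of the $n\times n$ determinant over $\mathbb F_2$ is $2^n-n$ (2026) Preprint, arXiv:2612.14642
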